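# A Short Analysis of the Greedy Algorithm for Sum-Max Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we revisit SUM-MAX GRAPH PARTITIONING, in which a connected graph with non-negative edge weights is divided into $k\ge 2$ clusters and each pair of clusters pays for the heaviest edge joining it. Watrigant, Bougeret, Giroudeau and König proved that the greedy algorithm has approximation ratio $1+(\frac k2-1)\theta$, where $\theta\le 1$ is the largest ratio of the lighter to the heavier weight among two distinct edges. We give a short, self-contained proof of this theorem, which uses no induction and looks only at the final partition. Then, we show that the same argument gives the ratio $(1+\theta+\dots+\theta^{k-1})/(1+\theta)$, which is strictly smaller when $k\ge 3$ and $0<\theta<1$.

## 1 Introduction

### 1.1 Description of the Problem

A *$k$-partition* of an edge-weighted graph is a partition of its vertices into $k$ non-empty sets, called *clusters*. The *cost* of a pair of clusters is the largest weight of an edge joining them, or $0$ if there is no such edge. We are interested in the following problem.

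> SUM-MAX GRAPH PARTITIONING
> **Input:** a simple connected graph $G=(V,E)$, non-negative edge weights $w$, an integer $k$ with $2\le k\le |V|$
> **Output:** a $k$-partition $P$ of $G$
> **Goal:** minimize $val(P)$, the total cost of all unordered pairs of clusters

### 1.2 Related Work

Watrigant, Bougeret, Giroudeau and König [5] introduced the problem and showed that it is $\mathcal{NP}$-hard. Their main theorem [5, Theorem 3] states that deleting the lightest edges until $k$ components appear is a $(1+(\frac k2-1)\theta)$-approximation. Their proof follows the algorithm through its successive splits and accounts for the "unexpected edges" that each split adds to the solution. It uses three inductions: one bounds the costs around a cluster, one bounds the optimum from below, and one assembles the ratio. We know of no other proof. All our comparisons are with [5], as we have not examined the proofs in the journal version [6].

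Several ingredients used below come from [5]. Its authors explain the factor $\frac k2$ informally by comparing a clique with a tree, and our proof turns this explanation into an argument for arbitrary weights. They also use $\theta$ to discount an edge against a heavier one, and their lower bound relies on the connectivity of the heavy edges.

The greedy algorithm is also known as single-linkage clustering, whose connection with spanning trees is classical [1]. It minimizes the largest cost of a pair of clusters [3, Section 4.7], which is the case $j=1$ of our Lemma 1. Laber and Murtinho [4, Lemma 3.1] extended this property. Translated from distances to our setting, their lemma says that single linkage minimizes, for every $j$, the $j$-th largest cost in a maximum spanning tree on the clusters. This is the closest result we know to Lemma 1, which could be derived from it by counting edges. We give a direct proof instead, and rely on none of these results.

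### 1.3 Our Contributions

We sort the costs of the greedy solution and those of an optimal solution, and we compare the two lists. The only lemma says that the $\left(\binom j2+1\right)$-th largest greedy cost is at most the $j$-th largest optimal cost. It yields:

- the theorem of [5], for every $k\ge2$, all non-negative weights and every way of breaking ties (Theorem 1);
- the ratio $(1+\theta+\dots+\theta^{k-1})/(1+\theta)$, which is bounded independently of $k$ for fixed $\theta<1$ (Proposition 1).

Section 2 recalls the algorithm and contains the proofs, and Section 3 concludes.

## 2 A Polynomial-Time Approximation Algorithm

### 2.1 Presentation of the Greedy Algorithm

**Algorithm 1** the greedy algorithm of [5]

```
while the graph has fewer than k connected components do
    delete a lightest remaining edge (any one, in case of a tie)
end while
return the connected components
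```

A deletion creates at most one new component, so the output is a $k$-partition. Each cluster is connected by edges that were kept, each edge between two clusters was deleted, and no kept edge is lighter than a deleted one. We need nothing else about the algorithm.

### 2.2 Analysis of the Algorithm

**Notations** We write $\Omega_j=\frac{j(j-1)}2$, and $c(H)$ for the number of connected components of a graph $H$. Let $\theta\in[0,1]$ be the least non-negative number such that $w(e)\le\theta\, w(e')$ for all distinct edges $e,e'$ with $w(e)\le w(e')$. This is the parameter of [5], written without division so that zero weights are allowed.

Let $A$ be the output of Algorithm 1 and let $S$ be an optimal $k$-partition. List the costs of all their pairs of clusters, zeros included, as
$$a_1\ge a_2\ge\dots\ge a_{\Omega_k}\qquad\text{and}\qquad s_1\ge s_2\ge\dots\ge s_{\Omega_k}$$
respectively. The non-zero terms of one list are weights of distinct edges, so
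$$a_{i+1}\le\theta a_i\quad\text{and}\quad s_{i+1}\le\theta s_i\qquad(1\le i<\Omega_k).\tag{1}$$

**Preliminaries** We use a textbook fact: if a simple graph $Q$ has $k$ vertices and $k-r$ components, then
$$r\le |E(Q)|\le\Omega_{r+1}.\tag{2}$$
Indeed, a component with $r_i+1$ vertices has at least $r_i$ and at most $r_i(r_i+1)/2\le r_i(r+1)/2$ edges, and the $r_i$ sum to $r$.

**Lemma 1.** *For every $j\in\{1,\dots,k-1\}$, we have $a_{\Omega_j+1}\le s_j$.*

*Proof.* Let $t=a_{\Omega_j+1}$; we may assume $t>0$. Let $H$ be the graph on $V$ formed by the edges of the input graph of weight at least $t$. For a $k$-partition $P$, let $H/P$ be the simple graph obtained from $H$ by shrinking each cluster to one vertex. Its edges are exactly the pairs of clusters of cost at least $t$.

Since $t$ is the weight of a deleted edge, every kept edge lies in $H$. Thus each cluster of $A$ is connected in $H$, and $c(H)=c(H/A)$. Moreover, $H/A$ has more than $\Omega_j$ edges, so $c(H/A)\le k-j$ by the upper bound in (2). Shrinking a set of vertices never increases the number of components, hence
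$$c(H/S)\le c(H)=c(H/A)\le k-j.$$
By the lower bound in (2), $H/S$ has at least $j$ edges, which means that $s_j\ge t$. □

**Proof of the Approximation Ratio** It remains to add up the greedy costs.

**Theorem 1** ([5]). *The output of Algorithm 1 satisfies $val(A)\le\left(1+(\frac k2-1)\theta\right)val(S)$.*

*Proof.* Write the costs of $A$, in order, in rows of lengths $1,2,\dots,k-1$:
$$\begin{matrix}a_1\\ a_2&a_3\\ a_4&a_5&a_6\\ \vdots&&&\ddots\end{matrix}$$
Row $j$ begins with $a_{\Omega_j+1}$, which is at most $s_j$ by Lemma 1. By (1), each of its other $j-1$ entries is at most $\theta s_j$. Therefore
$$val(A)\le\sum_{j=1}^{k-1}\bigl(1+(j-1)\theta\bigr)s_j\le\Bigl(1+\bigl(\tfrac k2-1\bigr)\theta\Bigr)\sum_{j=1}^{k-1}s_j\le\Bigl(1+\bigl(\tfrac k2-1\bigr)\theta\Bigr)val(S).$$
The middle step is Chebyshev's sum inequality [2]. Explicitly, pairing $j$ with $k-j$ shows that its right side exceeds its left side by $\theta\sum_{1\le j<k/2}(\frac k2-j)(s_j-s_{k-j})\ge0$. □

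This completes the proof of the theorem of [5]. Applying (1) repeatedly, and to both lists, gives a better bound.

**Proposition 1.** *The output of Algorithm 1 satisfies*
$$val(A)\le\frac{1+\theta+\dots+\theta^{k-1}}{1+\theta}\;val(S).$$

*Proof.* Put $q_0=0$ and $q_j=1+\theta+\dots+\theta^{j-1}$, with the convention $\theta^0=1$. By Lemma 1 and (1), row $j$ sums to at most $q_js_j$, so $val(A)\le\sum_{j=1}^{k-1}q_js_j$. For $i<j$ we have $q_i\le q_j$, and $s_j\le\theta^{j-i}s_i$ by (1). Hence
$$0\le\sum_{1\le i<j\le k-1}(q_j-q_i)(\theta^{j-1}s_i-\theta^{i-1}s_j)=\Bigl(\sum_{j=1}^{k-1}\theta^{j-1}q_j\Bigr)\Bigl(\sum_{j=1}^{k-1}s_j\Bigr)-q_{k-1}\sum_{j=1}^{k-1}q_js_j.$$
As $(1+\theta)\theta^{j-1}q_j=q_jq_{j+1}-q_{j-1}q_j$, the first sum on the right telescopes to $q_{k-1}q_k/(1+\theta)$. Dividing by $q_{k-1}\ge1$, we obtain
$$\sum_{j=1}^{k-1}q_js_j\le\frac{q_k}{1+\theta}\sum_{j=1}^{k-1}s_j\le\frac{q_k}{1+\theta}\,val(S).\qquad\square$$

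For $\theta=1$ both bounds equal $\frac k2$, and [5, Proposition 3] shows that this value is reached. For completeness, we verify it on a sparser variant of the example given there.

**Proposition 2** ([5]). *For every $k\ge2$, there are an instance with $\theta=1$ and a way of breaking ties for which $val(A)=\frac k2\,val(S)>0$.*

*Proof.* Attach $k-1$ leaves to one vertex of a clique on $k$ vertices, and give every edge weight $1$. If the clique edges are deleted first, the algorithm stops exactly when all of them are gone, and $val(A)=\Omega_k$. The partition into the clique and the $k-1$ single leaves has value $k-1$. The ratio is thus at least $\frac k2$, and equality follows from Theorem 1. □

*Remark 1.* The ratio in Proposition 1 equals $1+\sum_{i=2}^{k-1}\frac{\theta^i}{1+\theta}$. Each of the $k-2$ terms of this sum is at most $\frac{\theta^2}{1+\theta}\le\frac\theta2$, and the last inequality is strict for $0<\theta<1$. The ratio therefore never exceeds that of Theorem 1, and is strictly smaller when $k\ge3$ and $0<\theta<1$. For $\theta<1$ it also equals $\frac{1-\theta^k}{1-\theta^2}$, which is at most $\frac1{1-\theta^2}$ for every $k$.

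## 3 Conclusion

We derived the guarantee of the greedy algorithm by counting the components of the graph of heavy edges and summing a triangular array. The intermediate partitions, the unexpected edges and the three inductions of [5] are not needed. The ratio is exact for $\theta=1$. For $0<\theta<1$ we do not claim that Proposition 1 is best possible, and we leave the exact worst-case ratio in that range undetermined.

## References

1. J. C. Gower and G. J. S. Ross. Minimum spanning trees and single linkage cluster analysis. *Applied Statistics*, 18(1):54–64, 1969.
2. G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.
3. J. Kleinberg and É. Tardos. *Algorithm Design*. Addison-Wesley, 2006.
4. E. S. Laber and L. Murtinho. Optimization of inter-group criteria for clustering with minimum size constraints. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2023. arXiv:2401.07091.
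5. R. Watrigant, M. Bougeret, R. Giroudeau, and J.-C. König. Sum-max graph partitioning problem. Research report RR-12015, LIRMM, 2012 (HAL lirmm-00694569v1, whose numbering we follow). Also in *International Symposium on Combinatorial Optimization (ISCO 2012)*, pages 297–308. Springer, 2012.
6. R. Watrigant, M. Bougeret, R. Giroudeau, and J.-C. König. On the sum-max graph partitioning problem. *Theoretical Computer Science*, 540–541:143–155, 2014.
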